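# Cost Recovery and Fragmentation: Optimal Stable Local Energy Markets in an Uncongested Star Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaishampayan and Kamgarpour showed that grid constraints and forecast errors can split a distribution grid into small local energy markets. Their grid operator recovers its balancing cost by charging each market in proportion to its absolute net imbalance. We ask whether this tariff alone can split the grid. We study expected costs for $n$ prosumers on a star grid with no network limits, no scheduled exchanges and fixed prices. Forecast errors are independent and centred, with uniformly bounded densities and fourth moments. The operator then prefers a single market, but the members of a large market gain by expelling one of their number. We determine the optimal stable partition asymptotically, with exact leading constants. Almost all prosumers belong to one of $\Theta(n^{1/4})$ markets of size $\Theta(n^{3/4})$, grouped by the ratio of error variance to mean absolute error. The total cost, including the exchange tax, exceeds the operator's optimum by a factor $\Theta(n^{1/8})$. This holds however the members left behind by a deviation regroup. When they stay together, we give a revenue-neutral tariff with nonnegative charges that makes the single market stable for all large $n$.

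**Index Terms:** Local energy markets, imbalance settlement, coalitional externalities, core, price of stability

## I. Introduction

### A. Motivation and related work

Prosumers who form a Local Energy Market (LEM) are billed on their net exchange with the grid, so their forecast errors partly cancel. This favours large markets. Vaishampayan and Kamgarpour [1] identified an opposing force: trade in a large LEM loads the network and raises the risk of constraint violations. They introduced the *optimal stable partition*, which minimizes the cost of the Distribution System Operator (DSO) among partitions from whose LEMs no subgroup wants to secede.

The analytical solutions in [1] assume strict self-consumption, which removes all externalities between LEMs. The case with externalities is handled by exhaustive search. One of these externalities has nothing to do with power flow. The DSO is revenue-neutral, so its imbalance price is its balancing cost divided by the sum of the LEMs' absolute imbalances [1, Eq. (8e)]. A split raises this sum and lowers the price. We ask which partition this rule produces when the network imposes no limits at all. Three strands of literature are relevant.

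**1. Pooling imbalances at given prices.** When imbalance prices do not depend on the partition, the largest coalition has a nonempty core. This was shown for wind producers by Baeyens et al. [2], and in ex-post form by Khazaei and Zhao [3]. Eriksen and Kazempour [4] and González-Rueda et al. [5] recently compared sharing rules for consumer portfolios and energy communities. In [5], a proportional rule *inside* a community can miss the core, but the core remains nonempty. We find that a proportional rule *between* communities can empty the core, so that no internal rule helps.

**2. Coalitional externalities.** Abada et al. [6] studied how the recovery of grid costs affects community formation, and Csercsik and Kóczy [7] studied balancing groups in partition function form. Neither models forecast errors. Without externalities, Lee et al. [8] compute optimal stable partitions by integer programming.

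**3. Size and composition of risk pools.** Zhang et al. [9] show that groups of intermediate size balance market power against uncertainty. Their scaling law concerns efficiency rather than the core. In informal insurance, Genicot and Ray [10] bound the size of self-enforcing groups. Jaramillo et al. [11] obtain sorting by risk in a model of risk-sharing coalitions.

Table I compares the electricity market models.

| | [2]–[5] | [6], [7] | [9] | [1] | This work |
|---|---|---|---|---|---|
| Forecast errors | ✓ | ✗ | ✓ | ✓ | ✓ |
| Externalities | ✗ | ✓ | ✓ | ✓ | ✓ |
| Asymptotic optimal stable partition under both | ✗ | ✗ | ✗ | ✗ | ✓ |

*Table I: Related work on coalitions in electricity markets.*

### B. Contributions

We work with expected costs on an uncongested star grid (Assumption II.1).

- For jointly Gaussian errors with any nonsingular covariance, we give an explicit necessary condition for the largest LEM to be stable (Proposition IV.1).
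- For independent errors with bounded densities and fourth moments (Assumption II.2), we find the asymptotic cost, market sizes and composition of the optimal stable partition (Theorem V.1). This is our main result. The errors need not be Gaussian, symmetric or identically distributed.
- Under the same assumptions and the deviation model of [1], we give a tariff that restores stability of the largest LEM for large $n$ (Proposition VI.1).

To our knowledge, Theorem V.1 is the first analytical description of the optimal stable partition under this tariff externality.

### C. Organization

Section II states the assumptions and Section III gives the resulting costs. Section IV compares the objectives of the DSO and the prosumers. Section V solves the optimal stable partitioning problem. Section VI treats other tariffs and discusses the model, and Section VII concludes. Proofs are in the Appendix.

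## II. Preliminaries

### A. Grid and partitions

**Assumption II.1** (Uncongested star). Each prosumer in $N=\{1,\dots,n\}$ has its own line to the point of common coupling. There are no line or voltage limits and no flexible resources. Forecast net injections and the energy price $\lambda_0$ are zero. Only active power is exchanged.

This is the topology of Examples 1 and 2 of [1]. Every nonempty $F\subseteq N$ is a connected LEM whose only boundary node is the hub. A grid partition $P$ is therefore a set partition of $N$, and allocating costs to lines, as in [1], means allocating them to prosumers.

### B. Forecast errors

Let $X_i$ be the forecast error of prosumer $i$. For $S\subseteq N$, write

$$X_S=\sum_{i\in S}X_i,\qquad Z_S=\sum_{i\in S}|X_i|,\qquad \sigma_S^2=\operatorname{Var}X_S,\qquad h_S=\mathbb E|X_S|,\qquad m_S=\mathbb E Z_S .$$

We call $h_S$ the *net imbalance* and $m_S$ the *gross imbalance* of $S$. The *dispersion* of $S$ is $r_S=\sigma_S^2/m_S$. For singletons we write $\sigma_i,m_i,r_i$. Put $\mu=\sqrt{2/\pi}$.

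**Assumption II.2** (Independent errors). The $X_i$ are independent with mean zero. Each has a density bounded by $K$ and satisfies $\mathbb EX_i^4\le K$.

In asymptotic statements the error laws may vary with $n$, while $K$ and the prices $\kappa,\alpha>0$ introduced below stay fixed. Positive constants $c,C$ depend only on the fixed parameters. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\sim b$ for $a/b\to1$.

## III. Partition and Coalition Costs

Each LEM pays a tax at rate $\kappa$ on its realized exchange $|X_F|$. The DSO incurs the balancing cost $\alpha|X_N|$ and recovers it in proportion to the $|X_F|$. Define

$$R=\sum_{F\in P}|X_F|,\qquad H(P)=\mathbb ER=\sum_{F\in P}h_F .$$

Under Assumption II.1, the coalition and partition costs of [1, Eqs. (7), (8)] have the following expectations per period:

$$\phi(F;P)=\kappa h_F+\alpha\,\mathbb E\!\left[\frac{|X_N|\,|X_F|}{R}\right],\qquad \Phi(P)=\kappa H(P)+\alpha h_N. \tag{1}$$

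The partition affects the cost of $F$ only through the denominator $R$.

## IV. Partitioning Objectives

### A. DSO's perspective: optimal partitioning

The triangle inequality gives $H(P)\ge h_N$. Hence the largest LEM, $P_{GC}=\{N\}$, minimizes $\Phi$, at cost $(\kappa+\alpha)h_N$.

### B. Prosumers' perspective: stable partitioning

Suppose a nonempty $S\subsetneq F$ secedes from $F\in P$, and the other LEMs stay unchanged. In [1], following Hart and Kurz [12], the remaining members $F\setminus S$ stay together. Unless stated otherwise, we allow any *regrouping rule*, which assigns a partition of $F\setminus S$ to each $(P,F,S)$. The deviation cost $\hat\phi(S)$ is the cost (1) of $S$ in the resulting partition.

**Definition IV.1** (Stability [1]). An LEM $F\in P$ is stable if its core is nonempty, that is, if some $y\in\mathbb R^F$ satisfies

$$\sum_{i\in F}y_i=\phi(F;P),\qquad \sum_{i\in S}y_i\le\hat\phi(S)\quad\text{for all }\emptyset\ne S\subsetneq F .$$

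A partition is stable if all its LEMs are stable.

**Example 1.** Take three prosumers with independent errors $\pm1$, each sign equally likely. Use the prices $\kappa=100$ and $\alpha=200$ of [1, Example 1]. Table II lists the costs.

| Partition | Coalition costs | Total |
|---|---|---|
| $\{\{1,2,3\}\}$ | $450$ | $450$ |
| $\{\{1,2\},\{3\}\}$ | $233\tfrac13,\ 266\tfrac23$ | $500$ |
| $\{\{1\},\{2\},\{3\}\}$ | $200,\ 200,\ 200$ | $600$ |

*Table II: Expected costs for Example 1.*

In any division of $450$, some pair pays at least $300$. That pair pays only $233\tfrac13$ after expelling the third prosumer. The cheapest stable partition consists of a pair and a singleton.

Revenue neutrality makes the imbalance charges constant-sum, and an essential constant-sum game has an empty core [13]. The tax counteracts this classical obstruction, but only up to a point.

**Proposition IV.1** (Largest LEM under Gaussian errors). *Let Assumption II.1 hold, and let the errors be centred and jointly Gaussian with nonsingular covariance. If $P_{GC}$ is stable, then*

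$$\sigma_N\Big(\sum_i\sigma_i-\sigma_N\Big)\le\Big(1+\frac\kappa\alpha\Big)\sum_i\sigma_i^2 .$$

*For independent, identically distributed errors this reads $n\le(2+\kappa/\alpha)^2$.*

The proof is in Appendix A.2. With i.i.d. Gaussian errors and the prices of Example 1, the largest LEM is thus unstable for every $n\ge7$. With equal variances and a fixed common correlation in $(0,1)$, stability requires $\kappa/\alpha$ to grow at least linearly in $n$.

## V. Optimal Stable Partitioning

An *optimal stable partition* $P^\star$ minimizes $\Phi$ over stable partitions. It exists because the partition into singletons is stable.

An informal calculation suggests what to expect. When there are many LEMs, expelling $i$ from $F$ raises $R$ by about $m_i$. This saves the other members about $\alpha h_Nh_Fm_i/H(P)^2$. They also lose some netting, and these tax losses sum to about $\kappa h_F/2$ over $i\in F$. The total saving matches the total loss when $m_F$ equals

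$$W(P)=\frac{\kappa\,H(P)^2}{2\alpha h_N}. \tag{2}$$

The next two propositions make this threshold rigorous.

**Proposition V.1** (Necessary condition). *Let Assumptions II.1–II.2 hold. Consider a sequence of partitions $P$ and stable LEMs $F\in P$ with $|F|\to\infty$.*

*(a) Eventually $m_F\le C\,W(P)$.*

*(b) If also $H(P)/\sigma_N\to\infty$, then $m_F\le(1+o(1))\,W(P)$.*

**Proposition V.2** (Sufficient condition). *Let Assumptions II.1–II.2 hold, and fix $\varepsilon>0$. Consider a sequence of partitions $P$ into $L$ LEMs, where $L\to\infty$, $n/L\to\infty$, and the LEM sizes are within a fixed factor of one another. Suppose that*

$$\frac{\sigma_F^2}{\min_{i\in F}r_i}\le(1-\varepsilon)\,W(P)\qquad\text{for all }F\in P .$$

*Then $P$ is eventually stable under every regrouping rule. The allocation*

$$y_i=\mathbb E\Big[\Big(\kappa+\alpha\frac{|X_N|}{R}\Big)X_i\operatorname{sgn}X_F\Big],\qquad i\in F, \tag{3}$$

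*satisfies all core inequalities strictly.*

The proofs are in Appendices A.3 and A.4. Allocation (3) is the familiar marginal price rule (see [3], [4]), evaluated at the endogenous imbalance price. If the members of $F$ have equal dispersion, then $\sigma_F^2/\min_i r_i=m_F$ and the two thresholds coincide.

The threshold $W(P)$ increases with $H(P)$, so a large LEM can be stable only if the grid as a whole is sufficiently fragmented. Balancing these two requirements leads to the quantities

$$J=\sum_{i\in N}\sigma_i\sqrt{m_i},\qquad H_\star=(\mu J)^{1/2}\Big(\frac{2\alpha h_N}{\kappa}\Big)^{1/4},\qquad W_\star=\frac{\kappa H_\star^2}{2\alpha h_N}. \tag{4}$$

Under Assumption II.2, $H_\star\asymp n^{5/8}$ and $W_\star\asymp n^{3/4}$.

**Theorem V.1** (Optimal stable partition under cost recovery). *Let Assumptions II.1–II.2 hold, with any regrouping rule. As $n\to\infty$, every optimal stable partition $P^\star$ has the following properties.*

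*(i) Cost. We have $H(P^\star)\sim H_\star$. Consequently,*

$$\frac{\Phi(P^\star)}{\min_P\Phi(P)}\sim\frac{\kappa}{\kappa+\alpha}\cdot\frac{H_\star}{h_N}\asymp n^{1/8}.$$

*(ii) Scale. Every $F\in P^\star$ has $m_F\le(1+o(1))W_\star$. All but $o(n)$ prosumers belong to a family of $(1+o(1))\,m_N/W_\star\asymp n^{1/4}$ LEMs, each with $m_F\sim W_\star$ and hence $|F|\asymp n^{3/4}$.*

*(iii) Composition. All but $o(n)$ prosumers $i$ satisfy $r_i=r_F+o(1)$, where $F$ is the LEM containing $i$.*

The proof is in Appendix A.5. It is constructive. For large $n$, sorting the prosumers by dispersion and cutting the list into consecutive groups gives a stable partition whose cost is within any prescribed factor $1+\varepsilon$ of $\Phi(P^\star)$. No search over partitions is needed.

For i.i.d. Gaussian errors, $m_i=\mu\sigma$ and $h_N=\mu\sigma\sqrt n$. The typical market size and the price of stability become

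$$|F|\sim\sqrt{\frac{\kappa}{2\alpha}}\;n^{3/4},\qquad \frac{\Phi(P^\star)}{\Phi(P_{GC})}\sim\frac{\kappa}{\kappa+\alpha}\Big(\frac{2\alpha}{\kappa}\Big)^{1/4}n^{1/8}. \tag{5}$$

## VI. Tariff Design and Discussion

### A. Other revenue-neutral tariffs

Replace the proportional charges in (1) by any integrable charges that sum to $\alpha|X_N|$ in every partition. This leaves $\Phi$ unchanged.

The standard single-price settlement charges $\alpha X_F\operatorname{sgn}X_N$. It is additive in $F$ and so keeps $P_{GC}$ stable, but it sometimes pays an LEM for being out of balance. Such payments can be avoided.

**Proposition VI.1** (Stabilizing tariffs). *Let Assumptions II.1–II.2 hold, and let the members left behind by a deviation stay together.*

*(a) Under any revenue-neutral tariff, let $t_i$ be the expected imbalance charge of $\{i\}$ in the partition $\{\{i\},N\setminus\{i\}\}$. If $P_{GC}$ is stable, then $\frac1n\sum_it_i\le C/\sqrt n$.*

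*(b) Suppose the LEM with the largest $|X_F|$ pays the whole balancing cost. Then $P_{GC}$ is an optimal stable partition for all large $n$. If the errors are symmetric, this holds for every $n$.*

The proof is in Appendix A.6. Part (a) shows that a stabilizing tariff cannot, on average, charge an expelled prosumer any fixed fraction of its stand-alone balancing cost $\alpha m_i$.

### B. Discussion

*Nonzero forecasts.* Suppose the errors are i.i.d. Gaussian, and the forecasts are i.i.d. centred Gaussian and independent of the errors. Let $\eta\in(0,1]$ be the ratio of the standard deviation of the error to that of the realized prosumption. The expected tax on $F$ is then $\kappa h_F/\eta$, and the imbalance charge is unchanged. So (5) holds with $\kappa/\eta$ in place of $\kappa$. Better forecasts enlarge the markets, as anticipated in [1], by the factor $\eta^{-1/2}$. For fixed $\eta$ they do not change the exponents.

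*Realized costs.* In [1], costs are summed over a horizon $T$. Fix a large $n$ and let the periods be i.i.d. The finitely many time-averaged costs then converge almost surely to (1). An empty core stays empty under small perturbations, and a core with strict inequalities stays nonempty. Hence, almost surely for all large $T$, an optimal stable partition for realized costs is stable for (1), and its $H$ is at most that of the partition built in Appendix A.5. Steps 2 and 3 of that proof use only these two facts. Theorem V.1 therefore also describes this partition when $T\to\infty$ first and $n\to\infty$ second.

*Limitations.* As in [1], $\Phi$ counts the tax as a cost, and stability concerns secession but not mergers. The loss in Theorem V.1 is additional taxed exchange; the physical balancing cost does not change. The theorem is asymptotic, and we give no convergence rate. It does not cover correlated errors, or deeper trees in which a secession can create new taxed boundary nodes.

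## VII. Conclusion

Proportional recovery of balancing costs can fragment local energy markets in a grid with no constraints. On a star with independent errors satisfying Assumption II.2, it caps the gross imbalance of a stable market. This leads to markets of size $\Theta(n^{3/4})$, sorted by dispersion, and to a price of stability of $\Theta(n^{1/8})$. A higher fixed tax changes only the constants, whereas a different imbalance tariff can remove the effect. Correlated errors and general radial grids remain open.

## Appendix A: Proofs

We write $F-i$ for $F\setminus\{i\}$, $y(S)$ for $\sum_{i\in S}y_i$, and $H$ for $H(P)$.

### A.1 The loss of netting

Under Assumption II.2, $1/(4K)\le m_i\le\sigma_i\le K^{1/4}$. Hence $\sigma_S^2\asymp m_S\asymp|S|$ and $r_S\asymp1$. Also $\mathbb EX_S^4\le K|S|+3\sigma_S^4\le C\sigma_S^4$, so Hölder's inequality gives $h_S\asymp\sigma_S$.

Let $f_S$ be the density of $X_S$ and $g$ the standard normal density, so that $g(0)=\mu/2$. Along any sequence with $|S|\to\infty$, Lyapunov's central limit theorem (CLT) applies and gives $h_S\sim\mu\sigma_S$. We also need the classical local limit theorem (cf. [14, Ch. VII]):

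$$\sup_z\big|\sigma_Sf_S(z)-g(z/\sigma_S)\big|\to0 . \tag{A.1}$$

We verify it under our hypotheses. Let $\chi_i$ be the characteristic function of $X_i$, and let $\xi$ be the difference of two independent copies of $X_i$. Then $\xi$ has density at most $K$, and $\Pr(|\xi|\le C)\ge\frac12$. The set $\{|z|\le C:1-\cos tz\le\delta\min(t^2,1)\}$ has measure $O(\sqrt\delta)$, uniformly in $t\neq0$. Taking $\delta$ small gives

$$1-|\chi_i(t)|^2=\mathbb E(1-\cos t\xi)\ge c\min(t^2,1).$$

The characteristic function of $X_S/\sigma_S$ is therefore bounded in modulus by $e^{-ct^2}$ on $|t|\le\sigma_S$. Plancherel's theorem, applied to two factors, bounds its absolute integral over $|t|>\sigma_S$ by $2\pi K\sigma_Se^{-c(|S|-2)}\to0$. Dominated convergence and Fourier inversion give (A.1).

For $\emptyset\ne S\subsetneq F$, put $A=F\setminus S$ and define

$$\beta(S,F)=h_S-\mathbb E[X_S\operatorname{sgn}X_F]=2\,\mathbb E\big[|X_S|\mathbf 1\{X_SX_F<0\}\big]\ge0 .$$

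**Lemma A.1.** *Under Assumption II.2, as $|F|\to\infty$, uniformly in $S$,*

$$\beta(S,F)\sim h_S\,(1-\sigma_S/\sigma_F).$$

*Proof.* It suffices to consider sequences along which $\sigma_S/\sigma_F$ converges to some $s\in[0,1]$.

If $s=0$, note that $\mathbb E[X_S\operatorname{sgn}X_A]=0$, and that $\operatorname{sgn}X_F=\operatorname{sgn}X_A$ unless $|X_A|\le|X_S|$. By (A.1),

$$\big|\mathbb E[X_S\operatorname{sgn}X_F]\big|\le4\|f_A\|_\infty\sigma_S^2=O(\sigma_S^2/\sigma_A)=o(h_S).$$

If $0<s<1$, both $|S|$ and $|A|$ diverge. The CLT and uniform integrability give $\mathbb E[X_S\operatorname{sgn}X_F]/\sigma_S\to\mu s$, while $h_S/\sigma_S\to\mu$.

If $s=1$, then (A.1) gives $\sigma_Sf_S(z)=\mu/2+o(1)+O(z^2/\sigma_S^2)$ uniformly in $z$. Hence

$$\beta(S,F)=2\,\mathbb E\int_0^{|X_A|}z\,f_S(-z\operatorname{sgn}X_A)\,dz=\Big(\frac\mu2+o(1)\Big)\frac{\sigma_A^2}{\sigma_S}+O\Big(\frac{\sigma_A^4}{\sigma_S^3}\Big)\sim\frac{\mu\sigma_A^2}{2\sigma_F}.$$

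This is the claim, because $h_S\sim\mu\sigma_F$ and $1-\sigma_S/\sigma_F\sim\sigma_A^2/(2\sigma_F^2)$. ∎

Since $1-s\ge(1-s^2)/2$, the lemma gives, uniformly in $S$,

$$\beta(S,F)\ge(1-o(1))\,\frac{h_S\,\sigma_A^2}{2\sigma_F^2}. \tag{A.2}$$

Next define

$$B(F)=\sum_{i\in F}\beta(F-i,F)=\sum_{i\in F}h_{F-i}-(|F|-1)h_F .$$

The second expression follows from $\sum_iX_{F-i}=(|F|-1)X_F$ and does not need independence. Under Assumption II.2, summing the lemma over $S=F-i$ gives

$$B(F)\sim\mu\sigma_F/2 . \tag{A.3}$$

### A.2 Proof of Proposition IV.1

The following lemma uses only deviations that leave one member behind. It therefore holds for every regrouping rule.

**Lemma A.2.** *Let the errors be integrable with a joint density, and let $F\in P$ be stable with $|F|\ge2$. Put $b_i=2|X_{F-i}|\mathbf 1\{X_{F-i}X_F<0\}$, so that $\sum_{i\in F}\mathbb Eb_i=B(F)$. Then*

$$\alpha\,\mathbb E\!\left[\frac{|X_N|\,|X_F|\,(Z_F-|X_F|)}{R\,(R+|X_F|)}\right]\le\kappa B(F)+\alpha\,\mathbb E\Big[\frac{|X_N|}{R}\sum_{i\in F}b_i\Big]. \tag{A.4}$$

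*Proof.* Fix an outcome, and put $x=|X_F|$ and $u_i=X_i\operatorname{sgn}X_F$. Then $|X_{F-i}|=|x-u_i|=x-u_i+b_i$. After expelling $i$, the coalition $F-i$ pays the fraction

$$q_i=\frac{|x-u_i|}{R-x+|x-u_i|+|u_i|}$$

of the balancing cost. The denominator is at least $R$, so $q_i\le(x-u_i+b_i)/R$.

If $u_i=-a<0$, we have the sharper bound

$$q_i=\frac{x+a}{R+2a}=\frac{x+a}{R}-\frac{2a}{R}\cdot\frac{x+a}{R+2a}\le\frac{x+a}{R}-\frac{2ax}{R(R+x)} .$$

The last step holds because $(x+a)(R+x)-x(R+2a)=x^2+a(R-x)\ge0$.

Now $\sum_iu_i=x$ and $\sum_i2\max(-u_i,0)=Z_F-x$. Therefore

$$\sum_i|X_{F-i}|=(|F|-1)x+\sum_ib_i,\qquad \sum_iq_i\le\frac{(|F|-1)x+\sum_ib_i}{R}-\frac{x(Z_F-x)}{R(R+x)} .$$

Summing the core inequalities for the sets $F-i$ gives

$$(|F|-1)\,\phi(F;P)\le\sum_i\mathbb E\big[\kappa|X_{F-i}|+\alpha|X_N|q_i\big].$$

Substituting the previous display and cancelling $(|F|-1)\phi(F;P)$ yields (A.4). ∎

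The proposition is trivial for $n=1$. For $n\ge2$, take $F=N$. Then $R=|X_N|$, and (A.4) becomes

$$\alpha(m_N-h_N)/2\le(\kappa+\alpha)B(N).$$

For Gaussian errors, $h_S=\mu\sigma_S$. By concavity of the square root,

$$\sigma_{N-i}\le\sigma_N+\frac{\sigma_i^2-2\operatorname{Cov}(X_i,X_N)}{2\sigma_N}.$$

Summing over $i$ gives $B(N)\le\mu\sum_i\sigma_i^2/(2\sigma_N)$. Since $m_N-h_N=\mu(\sum_i\sigma_i-\sigma_N)$, the proposition follows. ∎

### A.3 Proof of Proposition V.1

The left side of (A.4) equals $\alpha\sigma_N\sigma_Fm_FH^{-2}\,\mathbb EV$, where

$$V=\frac{|X_N|}{\sigma_N}\cdot\frac{|X_F|}{\sigma_F}\cdot\frac{Z_F-|X_F|}{m_F}\cdot\frac{H^2}{R(R+|X_F|)}\ \ge0 .$$

The third factor tends to $1$ in probability, because $\operatorname{Var}Z_F\le\sigma_F^2=o(m_F^2)$ and $h_F=o(m_F)$.

**(a)** By the CLT, each of the first two factors eventually exceeds a small constant with probability at least $11/12$. The third eventually exceeds $1/2$ with probability at least $11/12$. By Markov's inequality, $R\le4H$ with probability at least $3/4$, and the fourth factor is then at least $1/32$. These events hold together with probability at least $1/2$, so $\mathbb EV\ge c$.

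Since $|X_N|\le R$, the right side of (A.4) is at most $(\kappa+\alpha)B(F)\le C\sigma_F$. Thus $m_F\le CH^2/\sigma_N$, which proves (a).

**(b)** The LEMs have independent errors, so $\operatorname{Var}R\le\sigma_N^2=o(H^2)$. Also $h_F=o(H)$. Hence the fourth factor tends to $1$ in probability.

Pass to a subsequence along which $\sigma_F/\sigma_N\to\rho$. Then $(X_N/\sigma_N,X_F/\sigma_F)$ converges in law to a standard normal pair $(G_1,G_2)$ with correlation $\rho$, and

$$\mathbb E|G_1G_2|=\mu^2\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)\ge\mu^2 .$$

Fatou's lemma gives $\liminf\mathbb EV\ge\mu^2$ along every such subsequence, and hence along the whole sequence.

It remains to show that the last term of (A.4) is $o(\sigma_F)$. Put $Y=X_{N\setminus F}$ and $Q=R-|X_F|$. The event

$$\mathcal E=\{Q\ge H/2,\ |Y|\le\sqrt{\sigma_NH}\}$$

is independent of the errors in $F$, and its probability tends to $1$. If $b_i>0$, then $|X_F|<|X_i|$ and $|X_{F-i}|<|X_i|$. Hence

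$$\frac{|X_N|}{R}\,b_i\le\Big(\mathbf 1_{\mathcal E^c}+2\sqrt{\sigma_N/H}+\frac{2|X_i|}{H}\Big)b_i,\qquad \mathbb E[|X_i|b_i]\le4\|f_{F-i}\|_\infty\mathbb E|X_i|^3\le\frac{C}{\sigma_F}.$$

The last term of (A.4) is therefore at most $o(1)B(F)+C|F|/(\sigma_FH)=o(\sigma_F)$. With (A.3), we obtain

$$\alpha\mu^2\,\frac{\sigma_N\sigma_Fm_F}{H^2}\le(1+o(1))\,\frac{\kappa\mu\sigma_F}{2}.$$

Since $h_N\sim\mu\sigma_N$, this proves (b). ∎

### A.4 Proof of Proposition V.2

The allocation (3) sums to $\phi(F;P)$. Fix $\emptyset\ne S\subsetneq F$, and put $A=F\setminus S$, $Y=X_{N\setminus F}$ and $Q=R-|X_F|$. All estimates below are uniform in $F$ and $S$.

Let $D=Z_A-X_A\operatorname{sgn}X_S$, so that $0\le D\le2Z_A$. We have $|X_F|\ge|X_S|+X_A\operatorname{sgn}X_S$. However $A$ regroups, the denominator after the deviation is therefore at most

$$Q+|X_S|+Z_A\le R+D .$$

The fraction of the balancing cost paid by $S$ is then at least

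$$\frac{|X_S|}{R+D}\ge\frac{|X_S|}{R}-\frac{|X_S|D}{R^2}\ge\frac{X_S\operatorname{sgn}X_F}{R}-\frac{|X_S|D}{Q^2}.$$

It follows that

$$\hat\phi(S)-y(S)\ge\kappa\beta(S,F)-\alpha\Gamma,\qquad\text{where }\Gamma=\mathbb E\big[|X_N|\,|X_S|\,D/Q^2\big]. \tag{A.5}$$

The pair $(Y,Q)$ is independent of the errors in $F$, and $|X_N|\le|Y|+|X_F|$. By independence and centring, $\mathbb E[|X_S|D]=h_Sm_A$. By the Cauchy–Schwarz and Minkowski inequalities,

$$\mathbb E\big[|X_F||X_S|D\big]\le2\sigma_F\sigma_S\sum_{i\in A}\sigma_i\le C\sigma_Fh_Sm_A .$$

Thus

$$\Gamma\le h_Sm_A\,\mathbb E\big[(|Y|+C\sigma_F)/Q^2\big]. \tag{A.6}$$

Let $\tau=\sqrt{n/L}$. Every LEM has standard deviation $\asymp\tau$, so $H\asymp L\tau$ and $\sigma_N\asymp\sqrt L\,\tau$. In particular, $\sigma_F=o(\sigma_N)$, and $Q/H\to1$ in probability.

By (A.1), $Q/\tau$ is a sum of $k=L-1$ independent nonnegative variables with densities at most $C$. The formula for the volume of a simplex gives, for all $\delta>0$,

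$$\Pr(Q\le\delta k\tau)\le\frac{(C\delta k)^k}{k!}\le(Ce\delta)^k .$$

So $\mathbb E(H/Q)^8$ is bounded for $k\ge9$, and $(H/Q)^2\to1$ in mean square. Since $\mathbb E|Y|\le h_N+h_F$ and $\mathbb EY^2\le\sigma_N^2$, (A.6) yields

$$\Gamma\le(1+o(1))\,h_Sm_Ah_N/H^2 .$$

Finally, $\sigma_A^2\ge m_A\min_{i\in F}r_i$. Combining these bounds with (A.2) and (A.5),

$$\hat\phi(S)-y(S)\ge\frac{\kappa h_Sm_A}{2}\left[(1-o(1))\frac{\min_{i\in F}r_i}{\sigma_F^2}-\frac{1+o(1)}{W(P)}\right].$$

By hypothesis, the bracket is eventually positive. ∎

### A.5 Proof of Theorem V.1

Put $J_F=\sum_{i\in F}\sigma_i\sqrt{m_i}=\sum_{i\in F}m_i\sqrt{r_i}$. From the Cauchy–Schwarz inequality, (2) and (4),

$$J_F\le\sigma_F\sqrt{m_F},\qquad H_\star\sqrt{W_\star}=\mu J,\qquad W(P)=(H/H_\star)^2\,W_\star. \tag{A.7}$$

**Step 1: a stable partition with $H$ close to $H_\star$.** Fix $\varepsilon\in(0,\frac14)$, and let $\Lambda$ be a constant integer that bounds all ratios $r_i/r_j$. Sort the prosumers by $r_i$. Cut the list into $\lceil m_N/((1-3\varepsilon)W_\star)\rceil$ consecutive groups whose gross imbalances are equal up to $O(1)$. Each group has $m_F\sim(1-3\varepsilon)W_\star$.

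Call a group *mixed* if its largest $r_i$ exceeds its smallest by a factor greater than $1+\varepsilon$. Because the list is sorted, at most $\log\Lambda/\log(1+\varepsilon)$ groups are mixed. Split each mixed group into $\Lambda$ parts whose gross imbalances are equal up to $O(1)$.

The resulting partition $P$ has $\asymp n^{1/4}$ LEMs, each of size $\asymp n^{3/4}$. For large $n$, each LEM satisfies

$$\frac{\sigma_F^2}{\min_{i\in F}r_i}\le\frac{\max_{i\in F}r_i}{\min_{i\in F}r_i}\,m_F\le(1+\varepsilon)(1-3\varepsilon+o(1))W_\star\le(1-\varepsilon)W_\star .$$

By (A.7), eventually

$$H\ge(\mu-o(1))\sum_F\frac{J_F}{\sqrt{m_F}}\ge\frac{(1-o(1))H_\star}{\sqrt{1-3\varepsilon}}\ge H_\star .$$

So $W(P)\ge W_\star$, and Proposition V.2 shows that $P$ is stable.

An unsplit group satisfies $\sigma_F\sqrt{m_F}=m_F\sqrt{r_F}\le\sqrt{1+\varepsilon}\,J_F$. The split groups contribute $O_\varepsilon(n^{3/8})=o(H_\star)$ to $H$. Hence

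$$H\le(1+o(1))\sqrt{\frac{1+\varepsilon}{1-3\varepsilon}}\;H_\star .$$

Since $\varepsilon$ is arbitrary, $H(P^\star)\le(1+o(1))H_\star$.

**Step 2: the matching lower bound.** Let $P$ be any stable partition with $H\le(1+o(1))H_\star$. Call $F\in P$ *large* if $|F|\ge n^{1/4}$. Every other LEM satisfies $|F|\le n^{1/8}\sqrt{|F|}\le Cn^{1/8}h_F$. Together, those LEMs contain at most $Cn^{1/8}H=O(n^{3/4})$ prosumers.

Let $M$ be the largest $m_F$ among large LEMs. With sums taken over large LEMs,

$$(1+o(1))\frac{H\sqrt M}{\mu}\ \ge\ \sum_F\sigma_F\sqrt M\ \ge\ \sum_F\sigma_F\sqrt{m_F}\ \ge\ \sum_FJ_F\ =\ J-o(n). \tag{A.8}$$

Proposition V.1(a) gives $M\le CH^2/\sqrt n$. With (A.8) this yields $H\ge cn^{5/8}$, so $H/\sigma_N\to\infty$. Proposition V.1(b) now applies and gives

$$M\le(1+o(1))(H/H_\star)^2W_\star .$$

Substituting this in (A.8) and using (A.7) gives $H\ge(1-o(1))H_\star$. Together with (1), this proves (i).

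**Step 3: structure.** Step 2 gives $H\sim H_\star$ and $M\le(1+o(1))W_\star$. Both ends of (A.8) therefore equal $J+o(n)$. It follows that $M\sim W_\star$, and that each inequality in (A.8) has slack $o(n)$.

The slack in the second inequality is

$$\sum_F\sigma_F\sqrt{m_F}\,\big(\sqrt{M/m_F}-1\big)\ge c\sum_F|F|\,\big(\sqrt{M/m_F}-1\big).$$

Hence, for some $\delta_n\to0$, all but $o(n)$ prosumers lie in LEMs with $(1-\delta_n)M\le m_F\le M$. These LEMs have total gross imbalance $m_N-o(n)$, so there are $(1+o(1))m_N/W_\star$ of them. LEMs that are not large have $m_F=o(W_\star)$. This proves (ii).

For the third inequality, use the identity

$$\sum_{i\in F}m_i\big(\sqrt{r_i}-\sqrt{r_F}\big)^2=2\sqrt{r_F}\,\big(\sigma_F\sqrt{m_F}-J_F\big).$$

Summed over large LEMs, the right side is $o(n)$. Since $m_i,r_i,r_F\asymp1$, Markov's inequality gives (iii). ∎

### A.6 Proof of Proposition VI.1

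**(a)** Revenue neutrality gives $\hat\phi(N-i)=\kappa h_{N-i}+\alpha h_N-t_i$. Summing the core inequalities for these sets and using (A.3),

$$\sum_it_i\le\alpha h_N+\kappa B(N)\le C\sqrt n .$$

**(b)** Take $y_i=(\kappa+\alpha)\,\mathbb E[X_i\operatorname{sgn}X_N]$, which sums to the cost of $N$. For $\emptyset\ne S\subsetneq N$ and $A=N\setminus S$, we have $\hat\phi(S)-y(S)=\kappa\beta(S,N)+\alpha\,d(S)$, where

$$d(S)=\mathbb E\big[|X_N|\mathbf 1\{|X_S|>|X_A|\}-X_S\operatorname{sgn}X_N\big].$$

Ties have probability zero, so $d(S)=-d(A)$. The integrand equals $X_A\operatorname{sgn}X_S$ when $|X_S|>|X_A|$, and $-X_S\operatorname{sgn}X_A$ otherwise. Subtracting $\mathbb E[X_A\operatorname{sgn}X_S]=0$ gives

$$d(S)=-\mathbb E\big[(X_A\operatorname{sgn}X_S+X_S\operatorname{sgn}X_A)\,\mathbf 1\{|X_S|<|X_A|\}\big].$$

This integrand is odd in $X_S$. For symmetric errors, $d(S)=0$, and $y$ lies in the core for every $n$.

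In general, suppose first that $\sigma_S\ge\sigma_A$. By oddness, we may subtract from $f_S$ the centred normal density with the same variance. By (A.1), the difference is uniformly $o(1/\sigma_N)$. Given $X_A$, the integrand is bounded by $2|X_A|$ and is supported on an interval of length $2|X_A|$. Hence $d(S)=o(\sigma_A^2/\sigma_N)$.

Using $d(S)=-d(A)$ for the other case, we obtain, uniformly in $S$,

$$d(S)=o\big(\min(\sigma_S,\sigma_A)^2/\sigma_N\big).$$

On the other hand, (A.2) gives

$$\beta(S,N)\ge c\,\sigma_S\sigma_A^2/\sigma_N^2\ge c\min(\sigma_S,\sigma_A)^2/\sigma_N .$$

So $y$ lies in the core for all large $n$. Since $P_{GC}$ also minimizes $\Phi$, it is an optimal stable partition. ∎
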